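\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[]{algorithm2e}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Exact sampling conditions for controllers built on adaptive control Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive control Lyapunov function (aCLF) certifies a parameter update law together with a set of stabilizing actions, which makes it a natural safeguard for reinforcement learning.
The certificate refers to continuous time.
This work determines when it survives sampling, for smooth control-affine systems with an unknown parameter entering the drift linearly, held inputs, Euler steps of the update law, and prescribed non-increasing sampling intervals.
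All aCLF controllers of all such systems remain semi-globally bounded if and only if the intervals are square summable.
Every system with an aCLF has at least one aCLF controller that remains so if and only if the intervals tend to zero.
In particular, there is a system with an aCLF on which fast equidistant sampling defeats every aCLF and every actor.
Equidistant sampling is then recovered by a local change.
Any aCLF, including a parameter dependent one, can be flattened near the origin so that, semi-globally in the sampling period, the state ultimately stays in a prescribed ball and the estimator state converges.
Polynomial examples show that without such a change the state can diverge for every sampling period, and that parameter projection does not prevent recurring bursts of fixed size.
\end{abstract}

\section{Introduction}

Online reinforcement learning needs a safeguard if the closed loop is to remain stable while the controller is being trained.
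When the model contains unknown parameters, an adaptive control Lyapunov function (aCLF) \cite{KK,KKK} offers one.
It prescribes how the parameter estimate moves, and it provides a decay test that each proposed action has to pass.
Beckenbach, Osinenko and Streif \cite{BOS} built a learning controller on this idea and stated that it is practically stabilizing under sufficiently fast equidistant sampling.

Behind that statement lies a question about adaptive control itself: how fast must an aCLF controller be sampled?
Its Lyapunov function decays only as long as the state is away from the origin.
Near the origin, nothing removes the errors that sampling adds to the parameter estimate.
The current work answers the question with two necessary and sufficient conditions.
Neither is met by equidistant sampling, so a modification that does permit a constant period is constructed as well.

\subsubsection*{Related work}

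\paragraph{Sampled Stabilization}
A control Lyapunov function of a known system yields practical stability in the sample-and-hold sense \cite{CLSS}; see also \cite{NTK}.
Lyapunov conditions underlie the learning controllers of \cite{OBGS,Osi}.
Dissipation inequalities are preserved under emulation up to a small additive term \cite{LNT}, but for an adaptive loop that term may accumulate without bound.

\paragraph{Digital Adaptive Control}
A sampled redesign for a class of nonlinear adaptive systems is studied in \cite{Post}, event-triggered implementations in \cite{ZC}, and regret bounds for matched uncertainty in \cite{BTS}.
The regulator of \cite{KKKa} replaces the gradient law by a batch least-squares identifier.
These works give sufficient conditions for particular designs.
We are not aware of a necessary condition on the sampling, or of an obstruction that applies to all aCLFs of a system.

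\paragraph{Drift and Dead Zones}
Disturbances and unmodeled dynamics are well known to cause parameter drift and bursting \cite{Egardt,Rohrs,Anderson}.
The negative results herein involve neither.
A classical remedy is to stop adaptation in a dead zone \cite{Egardt,PN,SC}.
Its usual analysis does not extend to an aCLF that depends on the parameter, as those produced by backstepping do \cite{KKK}, because the control then anticipates the motion of the estimate.
The gain scaling of \cite{LS} addresses a related difficulty, starting from ordinary control Lyapunov functions in continuous time.

\subsubsection*{Contribution}

Consider smooth systems, held inputs, Euler steps of the update law and non-increasing sampling intervals $\delta_k$.
With semi-global boundedness understood as in Definition~\ref{def:tol}, the results are as follows.
\begin{itemize}
\item All aCLF controllers remain bounded if and only if $\sum_k\delta_k^2<\infty$.
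\item Every system with an aCLF has some aCLF controller that remains bounded if and only if $\delta_k\to0$.
A single three-dimensional system rules out all other schedules, whichever aCLF, gain and actor are chosen.
\item After a change in an arbitrarily small neighborhood of the origin, every aCLF controller achieves semi-global practical regulation with a constant period.
The change requires no bound on the parameter.
\end{itemize}
It also follows that \cite[Thm.~1]{BOS} needs additional hypotheses (Remark~\ref{rem:source}).

Sufficiency of square summability is the familiar step size argument of stochastic approximation \cite{RM}.
The other two positive results use a dead zone, or a smoothed version of it, applied after a Legendre transformation in the parameter, cf.\ \cite{Moreau}.
This shifts the estimate by a function of the state, as is also done in immersion and invariance \cite{AO}.

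Section~\ref{sec:prelim} introduces the setting and the algorithm.
Section~\ref{sec:main} states the results, and Section~\ref{sec:case} works out two polynomial examples.
The remaining proofs are in the appendix.

\subsubsection*{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and the inner product $\langle\cdot,\cdot\rangle$.
Smooth means $C^\infty$.
In examples, $\R^2$ is identified with $\mathbb{C}$.
Let $\beta(s):=e^{-1/s}$ for $s>0$ and $\beta(s):=0$ otherwise.
The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Setup}

The systems under study are
\begin{equation}\label{eq:sys}
\dot x=\F(x,u,\theta):=f(x)+F(x)\theta+g(x)u,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, the maps $f,F,g$ are smooth, and the constant $\theta\in\R^p$ is unknown.
The theorems do not need $f(0)=0$ and $F(0)=0$, although all counterexamples satisfy both.

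\subsection{Adaptive Control Lyapunov Function}

\begin{dfn}[aCLF, cf.\ \cite{KK}]\label{def:aclf}
Let $V:\R^n\times\R^p\to\R_{\ge0}$ be smooth and vanish exactly where $x=0$, and let the sets $\{V\le c,\ \|\hth\|\le c\}$ be compact.
Then $V$ is an aCLF if there are a symmetric positive definite matrix $\Gamma$, a continuous $\nu(x,\hth)\ge0$ that is positive for $x\ne0$, and a locally bounded $M(x,\hth)$ with the following property.
For all $(x,\hth)$, the set $\U(x,\hth)$ of actions with $\|u\|\le M(x,\hth)$ and
\begin{equation}\label{eq:test}
\big\langle\nabla_xV,\F(x,u,\hth+\Gamma\nabla_\theta V)\big\rangle\le-\nu(x,\hth)
\end{equation}
is nonempty.
Here the gradients are taken at $(x,\hth)$.
\end{dfn}

The associated update law is $\dot{\hth}=\Gamma\tau$ with
\[
\tau(x,\hth):=F(x)^\top\nabla_xV(x,\hth).
\]
The substitution $\theta=\Gamma^{1/2}\theta'$ turns $\Gamma$ into the identity, which is assumed from now on.
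For $u\in\U(x,\hth)$, inequality \eqref{eq:test} then reads
\begin{equation}\label{eq:true}
\langle\nabla_xV,\F(x,u,\theta)\rangle\le-\nu+\langle\tau,\theta-\hth-\nabla_\theta V\rangle .
\end{equation}
In continuous time, $V_c:=V+\frac12\|\theta-\hth\|^2$ therefore satisfies $\dot V_c\le-\nu$.

\subsection{Sample-and-Hold Framework}

A \emph{schedule} is a sequence $1=d_0\ge d_1\ge\dots>0$ with $\sum_kd_k=\infty$.
For a scale $h>0$, put $\delta_k:=hd_k$, $t_0:=0$, $t_{k+1}:=t_k+\delta_k$ and $x_k:=x(t_k)$.
Equidistant sampling is the case $d_k\equiv1$.

An \emph{aCLF controller} consists of data $(V,\nu,M)$ as in Definition~\ref{def:aclf}, independent of $h$, and an actor.
It holds $u=u_k$ on $[t_k,t_{k+1})$, where
\begin{equation}\label{eq:loop}
u_k\in\U(x_k,\hth_k),\qquad \hth_{k+1}=\hth_k+\delta_k\tau(x_k,\hth_k).
\end{equation}
The \emph{actor} is any rule that makes this choice of $u_k$.
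It may use the whole past and the sampling times.
Examples are a fixed feedback $\mu(x,\hth)\in\U(x,\hth)$, or a learning agent whose proposal is replaced by $\mu$ whenever it lies outside $\U$.

\begin{dfn}\label{def:tol}
A controller \emph{tolerates} a schedule if for every $R>0$ there are $\bar h,R^*>0$ such that, whenever $h\le\bar h$ and $\|x_0\|,\|\hth_0\|,\|\theta\|\le R$, the solution exists for all $t\ge0$ and satisfies $\|x(t)\|,\|\hth_k\|\le R^*$.
\end{dfn}

\subsection{Algorithm}

The aim is to weaken or stop adaptation near the origin without losing the decay inequality.
Fix a smooth non-decreasing $\chi_0:\R\to[0,1]$ that vanishes exactly on $(-\infty,1]$, is convex on $(-\infty,\frac32]$ and equals $1$ on $[2,\infty)$.
Let
\[
\chi:=\chi_0+(1-\chi_0)\gamma ,
\]
where either $\gamma\equiv0$ or $\gamma$ is a profile in the sense of Lemma~\ref{lem:flat}.
Let $v:\R^p\to(0,\frac14]$ be the threshold function provided by Lemma~\ref{lem:shape}.
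Define the following functions of $(x,\hth)$:
\begin{equation}\label{eq:shape}
\begin{aligned}
q&:=\nabla_\theta V, & \vartheta&:=\hth+q,\\
P&:=V+\tfrac12\|q\|^2, & s&:=P/v(\vartheta),\\
\lambda&:=\chi(s)+s\chi'(s), & \eta&:=\lambda q-s^2\chi'(s)\nabla v(\vartheta),\\
\zeta&:=\vartheta-\eta, & U&:=P\chi(s)-\tfrac12\|\eta\|^2 .
\end{aligned}
\end{equation}
Algorithm~\ref{alg} uses $\zeta$ as the estimator state and $\lambda$ as the adaptation gain.
Wherever $s\ge2$, one has $\lambda=1$, $\zeta=\hth$ and $U=V$, so that the algorithm coincides with \eqref{eq:loop}.

\begin{algorithm}[h]
\KwIn{aCLF data $(V,\nu,M)$, backup $\mu$, radius $r$, function $\gamma$, initial guess $\zeta_0$\;}
select $v$ as per Lemma~\ref{lem:shape}\;
\For{$k=0,1,2,\dots$}{
measure $x_k$ and solve $\zeta(x_k,\hth_k)=\zeta_k$ for $\hth_k$\;
get a proposal $u_k$ from the learning agent\;
\lIf{$u_k\notin\U(x_k,\hth_k)$}{$u_k:=\mu(x_k,\hth_k)$}
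$\zeta_{k+1}:=\zeta_k+\delta_k\lambda(x_k,\hth_k)\,\tau(x_k,\hth_k)$\;
}
\caption{Sampled control with a flattened aCLF.}
\label{alg}
\end{algorithm}

\begin{rem}
For $\gamma\equiv0$, the quantity that is frozen in the dead zone $\{s\le1\}$ is $\vartheta=\hth+\nabla_\theta V$ rather than $\hth$.
To see the difference, take $\dot x=\theta x+u$, $V=\frac12e^{-\hth}x^2$ and $\mu=-(\hth-V)x-x^5$.
Freezing $\hth$ at the true value gives $\dot x=\frac12e^{-\theta}x^3-x^5$, whose origin is unstable.
Freezing $\vartheta$ at the true value gives $\dot x=-x^5$.
\end{rem}

\section{Main Results}
\label{sec:main}

\subsection{Technical preliminaries}

If $(x_k,u_k,\theta)$ ranges over a bounded set and $h$ is small, the solution exists on $[t_k,t_{k+1}]$ and
\begin{equation}\label{eq:step}
\|\dot x\|\le C,\quad x_{k+1}-x_k=\delta_k\F(x_k,u_k,\theta)+O(\delta_k^2).
\end{equation}

A local form of Glaeser's inequality \cite{Glaeser} is used repeatedly.
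Let $A\ge0$ be smooth with $A(z)\le\eps$, and let $\|\nabla^2A\|\le\eps$ on the unit ball around $z$.
Then
\begin{equation}\label{eq:glaeser}
\|\nabla A(z)\|^2\le3\eps A(z).
\end{equation}
This is clear if $\nabla A(z)=0$, which includes the case $A(z)=0$.
Otherwise, a step of length $a=\sqrt{A(z)/\eps}$ against the gradient gives $0\le\frac32A(z)-a\|\nabla A(z)\|$.
In particular, the square root of a smooth nonnegative function on a Euclidean space is locally Lipschitz.

\begin{lem}\label{lem:flat}
Call $\gamma:\R\to\R$ a \emph{profile} if it is smooth, convex, zero on $(-\infty,0]$, positive on $(0,\infty)$, and $\gamma+\gamma'+\gamma''\le1$ on $[0,2]$.
For any positive numbers $a_k\downarrow0$ and $\eps_k$, $k\ge1$, there is a profile with $\gamma+\gamma'\le\eps_k$ on $[0,a_k]$ for all $k$.
\end{lem}

\begin{lem}\label{lem:shape}
Let $V$ be an aCLF and $r>0$.
There is a smooth $v:\R^p\to(0,\frac14]$ such that the following holds for $\gamma\equiv0$ and for every profile $\gamma$.
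\begin{enumerate}
\item[a)] $s>2$ whenever $\|x\|\ge r/2$.
\item[b)] $E:=\zeta-\hth$ satisfies $\|E\|\le1$ and $\|\partial E/\partial\hth\|\le\frac12$.
Hence $(x,\hth)\mapsto z:=(x,\zeta)$ is a diffeomorphism of $\R^{n+p}$.
\item[c)] $U\ge\frac12P\chi(s)$ wherever $s\le2$.
\item[d)] As a function of $z$, $U$ satisfies $\nabla_xU=\lambda\nabla_xV$ and $\nabla_\zeta U=\eta$.
\end{enumerate}
If $\gamma$ is a profile, $U$ is an aCLF with decay rate $\lambda\nu$, and Algorithm~\ref{alg} is an aCLF controller for $U$.
\end{lem}

The next lemma shows that the sampling errors carry the same factor $\lambda$ as the decay.
Let $\underline\nu(w):=\inf_{w'}(\nu(w')+\|w-w'\|)$, where $w=(x,\hth)$.
This function is Lipschitz, positive for $x\ne0$, and at most $\nu$.
Put $U_c:=U+\frac12\|\theta-\zeta\|^2$, and let a subscript $k$ denote evaluation at $z_k=(x_k,\zeta_k)$.

\begin{lem}\label{lem:decay}
Fix $v$ and $\gamma$ as in Lemma~\ref{lem:shape}, a closed ball $K\subset\R^{n+p}$ and $R>0$.
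There are $C,h_1>0$ such that, for $h\le h_1$ and $\|\theta\|\le R$, every run of Algorithm~\ref{alg} with $z_0,\dots,z_N\in K$ satisfies
\begin{equation}\label{eq:sum}
U_c(z_N)+\sum_{k=0}^N\delta_k\lambda_k(\underline\nu_k-C\delta_k)\le U_c(z_0)+Ch .
\end{equation}
\end{lem}

\subsection{Exact Sampling Conditions}

\begin{thm}\label{thm:main}
Let $(d_k)$ be a schedule.
\begin{enumerate}
\item[i)] Every aCLF controller of every system \eqref{eq:sys} tolerates $(d_k)$ if and only if $\sum_kd_k^2<\infty$.
\item[ii)] Every system \eqref{eq:sys} that has an aCLF admits an aCLF controller tolerating $(d_k)$ if and only if $d_k\to0$.
\end{enumerate}
In both affirmative cases the actor is arbitrary, and the solutions in Definition~\ref{def:tol} also satisfy $x(t)\to0$ for $\bar h$ small enough.
The aCLF in ii) depends on the schedule and can be chosen to agree with the given one outside any prescribed ball around $x=0$.
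\end{thm}

Square summability implies $t_N=o(\sqrt N)$.
A schedule that is safe for all aCLF controllers thus takes more than quadratically many samples in the elapsed time.

Necessity in ii) comes from one system.
Let $x=(\xi,y)\in\mathbb{C}\times\R$, $\xi=\xi_1+\iu\xi_2$, $u\in\R^2$, $\theta\in\R$, and
\begin{equation}\label{eq:nogo}
\begin{aligned}
f_0(x)&:=\big(\iu\xi+(y^2-\beta(|\xi|^2))\xi,\ -y\big),\\
\dot x&=\big(1-\beta(-\xi_1)(\theta+u^{(2)})\big)f_0(x)\\
&\quad+\big(0,\ \beta(\xi_1)(\xi_1+u^{(1)})\big).
\end{aligned}
\end{equation}

\begin{thm}\label{thm:nogo}
System \eqref{eq:nogo} has a parameter independent aCLF with a linear feedback $\mu$.
Nevertheless, for every $R^*>0$ there is $h_0>0$ with the following property.
Take $h\le h_0$, any schedule with $\inf_kd_k>0$, any aCLF of \eqref{eq:nogo} and any sequence of held actions.
If $\xi(0)\ne0$ and $\|x(t)\|,\|u_k\|,|\theta|\le R^*$ throughout, then the estimate in \eqref{eq:loop} tends to $+\infty$.
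The same is true with any gain $\Gamma>0$.
\end{thm}

In the half-space $\xi_1>0$, a held input leaves a ripple in $y$ that keeps the oscillator $\xi$ alive.
In the half-space $\xi_1<0$, the geometry of the system forces $\tau>0$ for every aCLF.

\begin{rem}
Some controllers do tolerate equidistant sampling.
Suppose that $f(0)=0$, $F(0)=0$, and that $M\le C\|x\|$ and $\nu\ge\|x\|^2/C$ on each compact set.
Then the increments of $x_k$ and $\hth_k$ are $O(\delta_k\|x_k\|)$, the remainder in \eqref{eq:step} is $O(\delta_k^2\|x_k\|)$, and $\nabla_xV=O(\|x\|)$.
The error in \eqref{eq:Vc} below becomes $O(\delta_k^2\|x_k\|^2)$ and is absorbed by the decay.
The main counterexamples herein have a decay rate that is not quadratic at the origin.

The condition on the actions matters as well.
For $\dot x=\theta x+u$, $V=x^2/2$ and $\nu=x^2$, the action $-(1+\hth)x-\operatorname{sgn}x$, with $\operatorname{sgn}0:=1$, passes \eqref{eq:test}.
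For $\theta=0$ and a constant period, a bounded estimate would force $x_k\to0$, which the last term prevents.
\end{rem}

\subsection{Practical Stability with a Constant Period}

\begin{thm}\label{thm:repair}
Let $V$ be an aCLF of \eqref{eq:sys}, let $r>0$, and run Algorithm~\ref{alg} with $\gamma\equiv0$ and $\delta_k\equiv\delta$.
For every $R>0$ there are $\bar\delta,R^*,T>0$ such that, for $\delta\le\bar\delta$, $\|x_0\|,\|\zeta_0\|,\|\theta\|\le R$ and any proposed actions,
\begin{enumerate}
\item[a)] $\|x(t)\|$, $\|\zeta_k\|$ and $\|\hth_k\|$ never exceed $R^*$;
\item[b)] the set $\{t:\|x(t)\|>r\}$ is bounded and has measure at most $T$;
\item[c)] $\zeta_k$ converges.
\end{enumerate}
This remains true if a measurable disturbance of norm at most $\bar\delta$ is added to the right-hand side of \eqref{eq:sys}.
\end{thm}

\begin{rem}
The constant $T$ bounds the total time outside the target ball.
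The time of the last excursion cannot be bounded uniformly, even in continuous time.
For the standard loop $\dot x=(\tilde\theta-1)x$, $\dot{\tilde\theta}=-x^2$ with $\tilde\theta:=\theta-\hth$ and $\tilde\theta(0)=3$, the quantity $x^2+(\tilde\theta-1)^2$ is conserved.
Each solution with $0<|x(0)|<2$ reaches $|x|=2$, at a time that tends to infinity as $x(0)\to0$.
\end{rem}

\section{Case Study}
\label{sec:case}

The two examples show that the drift of the estimate also affects the state.
Both have $V=\frac12\|x\|^2$, a constant period $\delta$ and the true parameter $\theta=0$, so that $x_{k+1}=x_k+\delta u_k$ holds exactly.

\subsection{Divergence for Every Sampling Period}

Let $x\in\mathbb{C}$ and
\begin{equation}\label{eq:ex1}
\dot x=\theta|x|^2x+u,\quad \mu=\iu(1+\hth^2)x-(1+\hth)|x|^2x .
\end{equation}
Then \eqref{eq:test} holds with $\nu=\tau=|x|^4$.

\begin{prp}\label{prp:div}
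For every $\delta>0$, $x_0\ne0$ and $\hth_0$, the loop \eqref{eq:loop}, \eqref{eq:ex1} with $u_k=\mu(x_k,\hth_k)$ and $\theta=0$ satisfies $|x_k|\to\infty$.
\end{prp}

\begin{IEEEproof}
With $I_k:=|x_k|^2>0$, one has $\hth_{k+1}=\hth_k+\delta I_k^2$ and
\[
I_{k+1}/I_k=\big(1-\delta(1+\hth_k)I_k\big)^2+\delta^2(1+\hth_k^2)^2 .
\]
If $\hth_k$ were bounded, then $I_k\to0$, yet the ratio would eventually exceed $1$.
Hence $\hth_k\to\infty$, and the ratio tends to infinity.
\end{IEEEproof}

\begin{rem}\label{rem:source}
The algorithm of \cite{BOS} reduces to this loop if the critic is kept equal to $V$ and the actor proposes the backup action.
Thus \cite[Thm.~1]{BOS} does not hold in the stated generality.
Its proof establishes decay only outside a core ball and leaves the growth of the parameter error inside it uncontrolled.
Here the action set of \cite[Def.~1]{BOS} is allowed to depend on the parameter, as the case studies there require.
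Otherwise a parameter independent $V$ would have $\tau\equiv0$.
\end{rem}

\subsection{Bursting in Spite of Projection}

If a bound on $\theta$ is known, it is customary to project the estimate.
Let $x=(\xi,y)\in\mathbb{C}\times\R$, let $\hth_{k+1}$ in \eqref{eq:loop} be projected onto $[-2,2]$, and take
\begin{equation}\label{eq:ex2}
\begin{aligned}
\dot\xi&=\theta|\xi|^2\xi+u_\xi, & \mu_\xi&=\iu\xi-3|\xi|^2\xi,\\
\dot y&=-\theta y+u_y, & \mu_y&=(\hth-1)y .
\end{aligned}
\end{equation}
Here $\tau=|\xi|^4-y^2$, and \eqref{eq:test} holds for $|\hth|\le2$ with $\nu=|\xi|^4+y^2$.
In continuous time, an exact initial estimate gives $\|x(t)\|\le\|x(0)\|$ for all $t$.

\begin{prp}
Let $0<\delta\le\frac1{10}$, $\hth_0=\theta=0$, $y_0>0$ and $|\xi(0)|^2=(1-\sqrt{1-\delta^2})/(3\delta)\le\delta/3$.
Then the projected loop with the feedback \eqref{eq:ex2} satisfies $y_k>\frac12$ for infinitely many $k$.
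\end{prp}

\begin{IEEEproof}
By the choice of $\xi(0)$, the modulus of $\xi$ is the same at all samples.
Put $\eps:=|\xi(0)|^4\le1/900$ and $a_k:=\hth_k-1\in[-3,1]$.
Then $y_{k+1}=(1+\delta a_k)y_k>0$, and $a_{k+1}$ is the projection of $a_k+\delta(\eps-y_k^2)$.
The function
\[
H(a,y):=\tfrac12a^2+\tfrac12y^2-\eps\log y\ \ge\ \tfrac12a^2
\]
is convex, and its gradient is orthogonal to the unprojected increment.
So $H$ does not decrease in a step without projection, while a step with projection ends at $|a|\ge1$.
Since $a_0=-1$, it follows that $H\ge\frac12$ at all samples.
In the band $\eps/4\le y^2\le4\eps$, the last two terms of $H$ add up to less than $0.01$, so that $|a|\ge\frac34$ there.

Suppose that $y_k\le\frac12$ for all $k\ge k_0$, and consider only such $k$.
A step from $a_k\ge\frac12$ gives $a_{k+1}>0$ and
\[
a_{k+1}^2+y_{k+1}^2\ge\min\{a_k^2+y_k^2,\,1\}.
\]
If $a_k\ge\frac34$ held once, induction would give $a^2\ge\frac9{16}-\frac14$ and $a\ge\frac12$ from then on, and $y$ would grow geometrically.
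Hence $a_k<\frac34$.

Consequently, $a_k\le-\frac34$ in the band, where $y$ then decays geometrically.
The sequence cannot stay above the band, since $a_k$ would decrease to $-3$ and $y_k$ would tend to zero.
So $y_k^2$ eventually drops below $\eps/4$, and afterwards it never exceeds $(1+\delta)^2\eps/4<\eps/2$.
Then $a_k$ increases by at least $\delta\eps/2$ per step until it reaches $1$, a contradiction.
\end{IEEEproof}

For both systems, Theorem~\ref{thm:repair} excludes this behavior once Algorithm~\ref{alg} is used with a small enough period.

\section{Conclusion}

This work characterized the non-increasing sampling schedules under which aCLF controllers remain semi-globally bounded.
Square summable intervals are necessary and sufficient if the aCLF is arbitrary, and vanishing intervals if it may be redesigned.
A constant period suffices for practical regulation once the certificate is flattened near the origin, and any learning agent can then be used behind the decay test.
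The negative results concern the gradient law attached to an aCLF and say nothing about identifiers driven by prediction errors.
Measurement noise and state dependent sampling were not treated.

\appendix

\begin{IEEEproof}(of Lem.~\ref{lem:flat})
Let $B''=\beta$ with $B=0$ on $(-\infty,0]$.
Put $\gamma(s):=\sum_{i\ge1}c_iB(s-a_i)$, where $c_i\in(0,2^{-i}]$ is so small that
\[
c_i(B+B'+B'')\le2^{-i}\min\{1,\eps_1,\dots,\eps_i\}
\]
on $[0,2+a_1]$.
The series converges locally uniformly with all derivatives and defines a profile.
On $[0,a_k]$, only terms with $i>k$ contribute.
\end{IEEEproof}

\vspace{1em}

\begin{IEEEproof}(of Lem.~\ref{lem:shape})
Let $\eps\in(0,1)$.
In this proof $C$ depends only on $\chi_0$, which is possible because $\chi'$ and $\chi''$ are bounded uniformly in $\gamma$.

\textit{Step 1 - the threshold:}
Since $V(0,\cdot)\equiv0$, for each integer $j\ge1$ there is $r_j\in(0,r/2)$ such that $V\le\eps$ and $\|\nabla_\theta^2V\|\le\eps$ for $\|x\|\le r_j$, $\|\hth\|\le j+1$.
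By Definition~\ref{def:aclf}, there is $v_j>0$ such that $\|\hth\|\le j$ and $V\le2v_j$ imply $\|x\|\le r_j$.

Choose a smooth $b:\R^p\to(0,\frac12]$ with $\|\nabla b\|,\|\nabla^2b\|\le\eps$ and $b(\vartheta)^2\le v_j$ whenever $\|\vartheta\|\ge j-2$.
A locally finite sum of compactly supported bumps with small enough positive coefficients has these properties.
Set $v:=b^2$, so that
\begin{equation}\label{eq:v}
\|\nabla v\|\le2\eps\sqrt v,\qquad\|\nabla^2v\|\le3\eps .
\end{equation}
Suppose that $s\le2$.
Then $P\le\frac12$ and hence $\|q\|\le1$.
With $j:=\lfloor\|\hth\|\rfloor+1$, this gives $\|\vartheta\|\ge j-2$ and $V\le2v(\vartheta)\le2v_j$.
Therefore $\|x\|\le r_j$, which proves a).
Applying \eqref{eq:glaeser} to $V(x,\cdot)$ yields
\begin{equation}\label{eq:q}
\|\nabla_\theta^2V\|\le\eps,\quad\|q\|^2\le6\eps v\quad\text{on }\{s\le2\}.
\end{equation}

\textit{Step 2 - invertibility:}
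The map
\[
E=(1-\lambda)q+s^2\chi'(s)\nabla v(\vartheta)
\]
vanishes for $s\ge2$.
For $s\le2$, the symmetric matrix $D:=\partial\vartheta/\partial\hth$ has norm at most $2$, and $\nabla_\theta s=D(q-s\nabla v)/v$.
By \eqref{eq:v} and \eqref{eq:q}, $\|\nabla_\theta s\|\le C\sqrt{\eps/v}$ and $\|E\|\le C\sqrt\eps$.
Moreover,
\[
\begin{aligned}
\|\partial E/\partial\hth\|\le C\big(&\|\nabla_\theta^2V\|+\|\nabla^2v\|\\
&+(\|q\|+\|\nabla v\|)\|\nabla_\theta s\|\big)\le C\eps .
\end{aligned}
\]
For small $\eps$, these are the bounds in b).
For each $(x,\zeta)$, the map $\hth\mapsto\zeta-E(x,\hth)$ is then a contraction.
Its fixed point depends smoothly on $(x,\zeta)$ by the implicit function theorem.

\textit{Step 3 - positivity:}
Let $\sigma(s):=s\chi(s)\ge0$, so that $\lambda=\sigma'(s)$ and $P\chi(s)=v\sigma(s)$.
For $s\le2$, \eqref{eq:glaeser} gives $\lambda^2\le C\sigma(s)$.
Since $0\le s\chi'(s)\le\lambda$,
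\[
\|\eta\|^2\le\lambda^2(\|q\|+2\|\nabla v\|)^2\le C\eps\,v\sigma(s).
\]
This proves c) for small $\eps$.

\textit{Step 4 - derivatives:}
From $\diff V=\langle\nabla_xV,\diff x\rangle+\langle q,\diff\hth\rangle$, one obtains in turn
\begin{align*}
\diff P&=\langle\nabla_xV,\diff x\rangle+\langle q,\diff\vartheta\rangle,\\
\diff(P\chi(s))&=\lambda\langle\nabla_xV,\diff x\rangle+\langle\eta,\diff\vartheta\rangle,\\
\diff U&=\lambda\langle\nabla_xV,\diff x\rangle+\langle\eta,\diff\zeta\rangle .
\end{align*}
The last line is d).

Finally, let $\gamma$ be a profile.
For $x=0$ one has $s=0$ and $U=0$.
For $x\ne0$ one has $\lambda\ge\chi(s)>0$, and $U>0$ either by c) or because $U=V$.
The compactness requirement follows from a).
By d), $\zeta+\nabla_\zeta U=\vartheta$.
Hence the test \eqref{eq:test} for $(U,\lambda\nu)$ at $(x,\zeta)$ is the test for $(V,\nu)$ at $(x,\hth)$ multiplied by $\lambda$.
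Both tests are vacuous at $x=0$, so the action sets agree when the same bound $M$ is used.
The update direction for $U$ is $F^\top\nabla_xU=\lambda\tau$, as in Algorithm~\ref{alg}.
\end{IEEEproof}

\vspace{1em}

\begin{IEEEproof}(of Lem.~\ref{lem:decay})
Constants may now depend on all the fixed data, but not on $h$ or $N$.

\textit{Step 1 - a weighted Taylor inequality:}
Let $z,\bar z\in K$ be close, put $\Delta:=\bar z-z$, and mark values at $\bar z$ with a bar.
The claim is
\begin{equation}\label{eq:taylor}
\bar U\ge U+\langle\nabla U,\Delta\rangle-C(\lambda+\bar\lambda)\|\Delta\|^2 .
\end{equation}
The two terms of $U=v\sigma(s)-\frac12\|\eta\|^2$ are treated separately.

Let $s_*:=1$ if $\gamma\equiv0$, and $s_*:=0$ otherwise.
The function $\sigma$ is convex on $(-\infty,s_*+\frac12]$.
On $[s_*+\frac14,\infty)$ one has $\sigma'\ge\chi(s_*+\frac14)>0$, and $\sigma''$ is bounded.
Thus, for $|\bar s-s|\le\frac14$,
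\[
\sigma(\bar s)\ge\sigma(s)+\lambda(\bar s-s)-C\lambda(\bar s-s)^2 .
\]
Multiply by $\bar v$ and expand $\bar v$ and $\bar s$ to first order around $z$.
Since $\sigma(s)\le s\lambda$, all remainders are $O(\lambda\|\Delta\|^2)$.
This gives \eqref{eq:taylor} for $v\sigma(s)$.

For the second term, $\|\eta\|\le C\lambda$ implies
\[
\begin{aligned}
\tfrac12\|\bar\eta\|^2=\ &\tfrac12\|\eta\|^2+\langle\eta,(\partial\eta/\partial z)\Delta\rangle\\
&+\tfrac12\|\bar\eta-\eta\|^2+O(\lambda\|\Delta\|^2).
\end{aligned}
\]
The vector $\eta$ is a combination of smooth vectors with the scalar coefficients $A=\lambda$ and $A=s\chi'(s)$.
Both are smooth with $0\le A\le\lambda$.
As $\sqrt A$ is Lipschitz on $K$,
\[
|\bar A-A|^2\le C\big(\sqrt{\bar A}+\sqrt A\big)^2\|\Delta\|^2\le C(\lambda+\bar\lambda)\|\Delta\|^2 .
\]
The same bound follows for $\|\bar\eta-\eta\|^2$, which proves \eqref{eq:taylor}.

\textit{Step 2 - one sampling interval:}
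Apply \eqref{eq:taylor} backwards in time, with $z=z_k$ and $\bar z=z_{k-1}$.
By Lemma~\ref{lem:shape}\,d),
\begin{align*}
U_k-U_{k-1}\le\ &\lambda_k\langle(\nabla_xV)_k,x_k-x_{k-1}\rangle\\
&+\delta_{k-1}\langle\eta_k,\lambda_{k-1}\tau_{k-1}\rangle\\
&+C(\lambda_k+\lambda_{k-1})\delta_{k-1}^2 .
\end{align*}
Exchanging the indices $k-1$ and $k$ in a Lipschitz function of $z$ causes an error $O(\delta_{k-1})$.
Hence \eqref{eq:step} and \eqref{eq:true}, applied at $k-1$, bound the first inner product by
\[
\delta_{k-1}\big(-\underline\nu_k+\langle\tau_k,\theta-\vartheta_k\rangle\big)+C\delta_{k-1}^2 .
\]
The second inner product equals $\lambda_k\langle\eta_k,\tau_k\rangle+O(\lambda_k\delta_{k-1})$.
With $\vartheta_k-\eta_k=\zeta_k$, it follows that
\begin{align*}
U_k-U_{k-1}\le\ &\delta_{k-1}\lambda_k\big(-\underline\nu_k+\langle\tau_k,\theta-\zeta_k\rangle\big)\\
&+C(\lambda_k+\lambda_{k-1})\delta_{k-1}^2 .
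\end{align*}

\textit{Step 3 - summation:}
From $k$ to $k+1$, the term $\frac12\|\theta-\zeta\|^2$ changes by $-\delta_k\lambda_k\langle\tau_k,\theta-\zeta_k\rangle+O(\lambda_k\delta_k^2)$.
Therefore $L_k:=U_k+\frac12\|\theta-\zeta_{k+1}\|^2$ satisfies
\begin{align*}
L_k-L_{k-1}\le\ &-\delta_k\lambda_k\underline\nu_k+C(\delta_{k-1}-\delta_k)\\
&+C\big(\lambda_k\delta_k^2+\lambda_{k-1}\delta_{k-1}^2\big).
\end{align*}
Sum over $k=1,\dots,N$.
The differences $\delta_{k-1}-\delta_k$ add up to at most $h$.
Since $|L_k-U_c(z_k)|\le Ch$ and $\delta_0\lambda_0\underline\nu_0\le Ch$, inequality \eqref{eq:sum} follows.
\end{IEEEproof}

\vspace{1em}

\begin{IEEEproof}(of Thm.~\ref{thm:main})

\textit{Part i), sufficiency:}
Let $c$ bound $V_c$ on the initial data.
The points with $V_c\le c+1$ for some $\|\theta\|\le R$ form a compact set.
On that set, \eqref{eq:true}, \eqref{eq:step} and Taylor's formula give
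\begin{equation}\label{eq:Vc}
V_{c,k+1}-V_{c,k}\le-\delta_k\nu_k+C\delta_k^2 .
\end{equation}
If $Ch^2\sum_kd_k^2\le1$, induction yields $V_{c,k}\le c+1$ for all $k$, and $\sum_k\delta_k\nu_k<\infty$.

Suppose that $\|x(t)\|\ge2\rho>0$ at arbitrarily late times.
As $x(\cdot)$ is Lipschitz, $\|x\|\ge\rho$ holds on infinitely many disjoint intervals of a fixed length.
Since $\delta_k\to0$, each late interval contributes at least a fixed amount to $\sum_k\delta_k\nu_k$, which is impossible.
So $x(t)\to0$.

\textit{Part i), necessity:}
Let $\sum_kd_k^2=\infty$, and choose $0=k_0<k_1<\dots$ with $\sum_{k_{j-1}\le k<k_j}d_k^2\ge2^j$.
By Lemma~\ref{lem:flat}, there is a profile with $\gamma\le1/(jk_j)$ on $[0,2^{-j}]$ for all $j\ge1$.
For $x\in\mathbb{C}$, consider
\[
\dot x=\theta\gamma(|x|^2)x+u,\qquad\mu=\iu x-(1+\hth)\gamma(|x|^2)x .
\]
Then $V=\frac12|x|^2$ is an aCLF with $\nu=\tau=\gamma(|x|^2)|x|^2$.
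Take the actor $\mu$, $\theta=0$, any $h>0$ and any $x_0\ne0$, and suppose that the solution is bounded.

Write $I_k:=|x_k|^2$ and $\gamma_k:=\gamma(I_k)$.
Since
\[
x_{k+1}=\big(1-\delta_k(1+\hth_k)\gamma_k+\iu\delta_k\big)x_k ,
\]
all $I_k$ are positive.
With $B:=2\sup_k|1+\hth_k|$,
\begin{equation}\label{eq:I}
I_{k+1}\ge(1-B\delta_k\gamma_k)I_k+\delta_k^2I_k .
\end{equation}
The series $\sum_k\delta_k\gamma_kI_k$ is the total increase of $\hth$ and is thus finite.
Summing \eqref{eq:I} gives $\sum_k\delta_k^2I_k<\infty$.
As $\gamma_k\le C\sqrt{I_k}$, there is $k_*$ with $B\delta_k\gamma_k\le\frac12$ for all $k\ge k_*$.

Let $j$ be so large that $k_{j-1}\ge k_*$, $2^{-j}<I_{k_*}$ and $Bh/j\le\frac12$.
For $k_*\le k\le k_j$, consider the last index in $[k_*,k]$ at which $I>2^{-j}$.
If it precedes $k$, the next step at most halves $I$.
Over the remaining steps up to $k$, the terms $B\delta_i\gamma_i$ add up to at most $Bh/j\le\frac12$, so $I$ is at most halved once more.
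Hence $I_k\ge2^{-j-2}$.
Every late block $k_{j-1}\le k<k_j$ then contributes at least $h^2/4$ to $\sum_k\delta_k^2I_k$, a contradiction.

\textit{Part ii), sufficiency:}
Let $d_k\to0$ and fix $v$ by Lemma~\ref{lem:shape}.
As functions of $(x,\hth)$, neither $s$ nor $\underline\nu$ depends on $\gamma$.
By compactness, for each fixed $j$,
\[
a_{k,j}:=\max\{s:\ \|(x,\hth)\|\le j,\ \underline\nu\le d_k\}
\]
tends to zero as $k\to\infty$.
A diagonal choice gives positive $a_k\downarrow0$ such that, for each $j$, $a_{k,j}\le a_k$ for all large $k$.
Take $\gamma$ from Lemma~\ref{lem:flat} with $\eps_k=2^{-k}$.
Since $\chi=\gamma$ on $[0,1]$, for every compact set and all large $k$,
\begin{equation}\label{eq:small}
\underline\nu\le d_k\quad\Longrightarrow\quad\lambda\le2^{-k}
\end{equation}
holds on that set.
By Lemma~\ref{lem:shape}, $U$ is an aCLF that agrees with $V$ for $\|x\|\ge r/2$.

Given $R$, let $c$ bound $U_c$ on the initial data.
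Let $K$ be a closed ball containing the unit neighborhood of all points with $U_c\le c+1$ for some $\|\theta\|\le R$.
Let $C$ be as in Lemma~\ref{lem:decay}, and take $h\le h_1$ with $2Ch\le1$.
Indices with $\underline\nu_k<2C\delta_k$ then have $\underline\nu_k\le d_k$.
By \eqref{eq:small}, the sum of $\lambda_k$ over those indices is at most a constant $C'$ that is independent of $h$.
As long as $z_0,\dots,z_N\in K$, \eqref{eq:sum} thus gives
\[
U_c(z_N)+\tfrac12\sum_{k=0}^N\delta_k\lambda_k\underline\nu_k\le c+Ch+CC'h^2 .
\]
For small $h$, the right-hand side is at most $c+1$ and each step has length at most $1$.
So $z_{N+1}\in K$, and the bound holds for all $N$ by induction.
Convergence of $x$ follows as in part i), with $\lambda\underline\nu$ in place of $\nu$.

\textit{Part ii), necessity:}
If $d_k\not\to0$, then $\inf_kd_k>0$.
A controller for \eqref{eq:nogo} that tolerates the schedule would keep $x$ and $\hth$, and hence the actions, bounded uniformly in small $h$.
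This contradicts Theorem~\ref{thm:nogo}.
\end{IEEEproof}

\vspace{1em}

\begin{IEEEproof}(of Thm.~\ref{thm:nogo})
For $\mu:=(-\xi_1,-\hth)$ one has $\F(x,\mu,\hth)=f_0(x)$.
The function $V:=\frac12\log(1+|\xi|^2)+y^2$ satisfies
\[
\langle\nabla V,f_0\rangle\le-y^2-\beta(|\xi|^2)\frac{|\xi|^2}{1+|\xi|^2},
\]
so it is an aCLF.

\textit{Step 1 - the sign of the update:}
Now let $V$ be any aCLF, with any gain, and fix $\hth$.
For $\xi_1\le0$, every available velocity is a multiple of $f_0(x)$, and for $\xi_1=0$ it equals $f_0(x)$.
By \eqref{eq:test}, $\langle\nabla_xV,f_0\rangle$ has no zero on the connected set $\{x\ne0,\ \xi_1\le0\}$ and is negative where $\xi_1=0$.
It is therefore negative on the whole set.
Consequently,
\[
\tau=-\beta(-\xi_1)\langle\nabla_xV,f_0\rangle
\]
is positive for $\xi_1<0$ and zero otherwise, and $\hth_k$ is non-decreasing.

Suppose that $\hth_k$ is bounded.
Since $\delta_k\ge\delta_*:=h\inf_kd_k>0$, one has $\tau_k\to0$.
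By compactness,
\begin{equation}\label{eq:left}
\liminf_{k\to\infty}\xi_1(t_k)\ge0 .
\end{equation}

\textit{Step 2 - the state tends to zero:}
Write $\xi=\rho e^{\iu\alpha}$ and $a:=1-\beta(-\xi_1)(\theta+u^{(2)})$.
Then
\begin{gather*}
\dot\alpha=a,\qquad\dot\rho=a\,(y^2-\beta(\rho^2))\rho,\\
\dot y=-ay+\beta(\xi_1)(\xi_1+u^{(1)}),
\end{gather*}
and $\rho$ never vanishes.
Let $C_1$ bound $\|\F\|$ for arguments of norm at most $R^*$.
Choose $h_0\le\pi/18$ with $2R^*\beta(2C_1h_0)\le\frac12$.
By \eqref{eq:left}, $\xi_1(t)\ge-2C_1h$ for all large $t$, and so $a\in[\frac12,\frac32]$.

Thus $\alpha$ eventually increases to infinity and advances by at most $\pi/12$ per sampling interval.
Each late turn contains a sample with $\xi_1\le-\rho/2$.
By \eqref{eq:left}, $\rho\to0$ along those samples.
Since $\diff\log\rho/\diff\alpha=y^2-\beta(\rho^2)$ is bounded, $\rho(t)\to0$.
The equation for $y$ then gives $y(t)\to0$.

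\textit{Step 3 - the ripple:}
Let $\rho_j$ be the radius at $\alpha=2\pi j$.
For large $j$, one has $\rho\in[\rho_j/2,2\rho_j]$ during the following turn.
That turn contains a whole sampling interval $[t_k,t_{k+1}]$ on which $\alpha-2\pi j\in[\pi/6,\pi/3]$.
On this interval $a=1$, $\xi_1,\xi_2\ge\rho_j/4$ and $\dot\xi_1=-\xi_2+o(\rho_j)$.
Hence $-3\rho_j\le\dot\xi_1\le-\rho_j/8$, and
\[
\xi_1+u_k^{(1)}=(\dot y+y)\,e^{1/\xi_1}.
\]
Fix a smooth $\Psi\ge0$ with support in $(0,\delta_*)$ and integral $1$.
Multiply the last identity by $\Psi'(t-t_k)$ and integrate by parts.
The held input drops out, and the left-hand side becomes $-\int\Psi\dot\xi_1\,\diff t\ge\rho_j/8$.
The right-hand side becomes
\[
\int y\,e^{1/\xi_1}\big(\Psi'-\Psi''+\Psi'\dot\xi_1/\xi_1^2\big)\,\diff t ,
\]
which is at most $C\rho_j^{-1}e^{4/\rho_j}\big(\int_{t_k}^{t_{k+1}}y^2\,\diff t\big)^{1/2}$, with $C$ independent of $j$.
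Integrating $\diff\log\rho/\diff\alpha$ over the turn now gives
\[
\log\frac{\rho_{j+1}}{\rho_j}\ge\frac{\rho_j^4e^{-8/\rho_j}}{C}-2\pi e^{-1/(4\rho_j^2)} .
\]
The right-hand side is positive for large $j$, which contradicts $\rho_j\to0$.
\end{IEEEproof}

\vspace{1em}

\begin{IEEEproof}(of Thm.~\ref{thm:repair})
By Lemma~\ref{lem:shape}, $U\ge0$ everywhere and $U=V$ for $\|x\|\ge r/2$.
So $c$ and $K$ can be chosen as in the sufficiency proof of Theorem~\ref{thm:main}\,ii).
Since $\gamma\equiv0$, the gain $\lambda$ vanishes on $\{s\le1\}$.
The compact set $K\cap\{s\ge1\}$ does not meet $\{x=0\}$, so $\underline\nu\ge\nu_*$ holds on it for some $\nu_*>0$.
For small $\delta$, \eqref{eq:sum} gives
\[
U_c(z_N)+\frac{\nu_*}2\sum_{k=0}^N\delta\lambda_k\le c+1
\]
as long as $z_0,\dots,z_N\in K$.
As before, induction extends this to all $N$.
Together with \eqref{eq:step} and $\|\zeta-\hth\|\le1$, this proves a).

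Moreover, $\sum_k\delta\lambda_k\le T:=2(c+1)/\nu_*$.
The increments of $\zeta_k$ are thus absolutely summable, which proves c).

Let $\delta$ also be so small that $x$ moves by at most $r/2$ per interval.
If $\|x(t)\|>r$ for some $t\in[t_k,t_{k+1}]$, then $\|x_k\|\ge r/2$ and $\lambda_k=1$.
There are at most $T/\delta$ such intervals, which proves b).

A disturbance of norm at most $\bar\delta$ adds $O(\delta\bar\delta)$ to the increment in \eqref{eq:step}.
In Step~2 of the proof of Lemma~\ref{lem:decay}, that increment is multiplied by $\lambda_k$.
Hence \eqref{eq:sum} holds with $\underline\nu_k-C(\delta+\bar\delta)$ in place of $\underline\nu_k-C\delta$, and the argument is unchanged for small $\bar\delta$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{KK} M.~Krsti\'c and P.~V. Kokotovi\'c, ``Control Lyapunov functions for adaptive nonlinear stabilization,'' \emph{Syst. Control Lett.}, vol.~26, pp.~17--23, 1995.

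\bibitem{KKK} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{BOS} L.~Beckenbach, P.~Osinenko, and S.~Streif, ``A stabilizing reinforcement learning approach for sampled systems with partially unknown models,'' arXiv:2208.14714, 2022.

\bibitem{CLSS} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, pp.~1394--1407, 1997.

\bibitem{NTK} D.~Ne\v{s}i\'c, A.~R. Teel, and P.~V. Kokotovi\'c, ``Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations,'' \emph{Syst. Control Lett.}, vol.~38, 1999.

\bibitem{OBGS} P.~Osinenko, L.~Beckenbach, T.~G\"ohrt, and S.~Streif, ``A reinforcement learning method with closed-loop stability guarantee,'' arXiv:2006.14034, 2020.

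\bibitem{Osi} P.~Osinenko, ``Continuous-time critic as a Lyapunov function: Projected adaptation and cart-pole stabilization,'' arXiv:2610.09988, 2026.

\bibitem{LNT} D.~S. Laila, D.~Ne\v{s}i\'c, and A.~R. Teel, ``Open- and closed-loop dissipation inequalities under sampling and controller emulation,'' \emph{Eur. J. Control}, vol.~8, 2002.

\bibitem{Post} R.~Postoyan, T.~Ahmed-Ali, L.~Burlion, and F.~Lamnabhi-Lagarrigue, ``On the Lyapunov-based adaptive control redesign for a class of nonlinear sampled-data systems,'' \emph{Automatica}, vol.~44, 2008.

\bibitem{ZC} L.~Zhu and Z.~Chen, ``A sampling control framework and applications to robust and adaptive control,'' arXiv:2204.13855, 2022.

\bibitem{BTS} N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine, ``Regret bounds for adaptive nonlinear control,'' arXiv:2011.13101, 2020.

\bibitem{KKKa} I.~Karafyllis, M.~Kontorinaki, and M.~Krsti\'c, ``Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters,'' arXiv:1811.10833, 2018.

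\bibitem{Egardt} B.~Egardt, \emph{Stability of Adaptive Controllers}. Springer, 1979.

\bibitem{Rohrs} C.~E. Rohrs, L.~Valavani, M.~Athans, and G.~Stein, ``Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.

\bibitem{Anderson} B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, 1985.

\bibitem{PN} B.~B. Peterson and K.~S. Narendra, ``Bounded error adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~27, 1982.

\bibitem{SC} J.-J.~E. Slotine and J.~A. Coetsee, ``Adaptive sliding controller synthesis for non-linear systems,'' \emph{Int. J. Control}, vol.~43, pp.~1631--1651, 1986.

\bibitem{LS} B.~T. Lopez and J.-J.~E. Slotine, ``Universal adaptive control of nonlinear systems,'' arXiv:2012.15815.

\bibitem{RM} H.~Robbins and S.~Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.

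\bibitem{Moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, 1965.

\bibitem{AO} A.~Astolfi and R.~Ortega, ``Immersion and invariance: A new tool for stabilization and adaptive control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.

\bibitem{Glaeser} G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, 1963.

\end{thebibliography}

\end{document}
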